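# A Short Derivation of the Limit Distribution of Leave-Out Variance Component Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the limit theory of Kline, Saggio, and Sølvsten for leave-out estimators of quadratic forms under heteroscedasticity. One finite sample bound on a characteristic function covers forms of fixed rank, forms of growing rank, and weakly identified forms. The bound follows from a Taylor expansion and a variance inequality. The normal limit of the estimator and its approximation by normal and non-central $\chi^2$ variables are obtained under the original assumptions. One further assertion, joint normality of the components of a weakly identified estimator, is false as originally stated. We prove it under an eigenvalue condition that is also necessary when the errors are normal.

---

Kline, Saggio, and Sølvsten (2020, henceforth KSS) showed how to estimate a quadratic form in many regression coefficients without bias when the error variances are unrestricted. Their main distributional result concerns forms of growing rank. The estimator is asymptotically normal if no eigenvalue of a certain matrix dominates (their Theorem 2), and each dominant eigenvalue adds a non-central $\chi^2$ term (their Theorem 3). Their Theorem 1 treats forms of fixed rank. All numbering refers to the August 2019 version of arXiv:1806.01494. We have not compared it with the journal text.

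This paper derives the three theorems from two observations. The first is probabilistic. A leave-out estimator is affine in each error, so the derivative of its characteristic function can be evaluated by integrating out one error at a time. What remains is another polynomial of degree two, whose variance is immediate. The second is algebraic. Projecting the leave-out kernel onto the span of the regressors returns the plug-in kernel, and this identity supplies the lower bounds and the orthogonality that the argument needs.

No central limit theorem and no lemma of KSS is invoked. The only limit theorems used are Lévy's continuity theorem, Slutsky's lemma, and the continuous mapping theorem.

Section 1 introduces the estimator, reviews earlier proofs, and states the finite sample bounds. Sections 2–4 state the limit theorems. Section 5 gives a counterexample to part 1 of KSS's Theorem 3 and shows that our replacement covers the cases to which their argument applies. Proofs are in the Appendix.

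## 1 Leave-Out Estimation of Quadratic Forms

The data follow $y=X\beta+\varepsilon$, where $X$ is a non-random $n\times k$ matrix with rows $x_i'$ and $S_{xx}=X'X$ is invertible. The errors are independent with mean zero and variance matrix $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. The target is $\theta=\beta'A\beta$, with $A$ non-random and symmetric of rank $r\ge1$. All of these objects may change with $n$. Write
$$\mu=X\beta,\qquad P=XS_{xx}^{-1}X',\qquad M=I-P.$$
The following assumption of KSS is maintained throughout.

**Assumption 1.** (i) $\max_i(\mathbb E[\varepsilon_i^4]+\sigma_i^{-2})=O(1)$; (ii) $\max_iP_{ii}\le c$ for a constant $c<1$; (iii) $\max_i\mu_i^2=O(1)$.

We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ that depends only on the bounds in Assumption 1, and $f\asymp g$ if $f\lesssim g\lesssim f$. In particular, $\sigma_i^2\asymp1$. The Euclidean and operator norms are denoted $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathrm i=\sqrt{-1}$.

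### 1.1 Estimator

Let $\lambda_1,\dots,\lambda_r$ be the non-zero eigenvalues of $\tilde A=S_{xx}^{-1/2}AS_{xx}^{-1/2}$ in decreasing order of magnitude, and let $Q$ hold corresponding orthonormal eigenvectors. The matrix $W=(w_{i\ell})=XS_{xx}^{-1/2}Q$ has orthonormal columns $u_1,\dots,u_r$, and $Pu_\ell=u_\ell$. Put $b=W'\mu$ and $\hat b=W'y$. Then $\theta=\sum_\ell\lambda_\ell b_\ell^2$, and the least squares plug-in estimator is $\hat\beta'A\hat\beta=\sum_\ell\lambda_\ell\hat b_\ell^2$.

KSS remove the bias of the plug-in estimator using
$$\hat\sigma_i^2=y_i(y_i-x_i'\hat\beta_{-i})=\frac{y_i(My)_i}{M_{ii}},\qquad \hat{\mathbb V}[\hat b]=W'\operatorname{diag}(\hat\sigma_1^2,\dots,\hat\sigma_n^2)W,$$
where $\hat\beta_{-i}$ omits observation $i$ and the second expression for $\hat\sigma_i^2$ is the usual deletion formula. For $0\le q\le r$, define
$$\hat\theta_q=\sum_{\ell>q}\lambda_\ell\big(\hat b_\ell^2-\hat{\mathbb V}[\hat b_\ell]\big),\qquad \theta_q=\sum_{\ell>q}\lambda_\ell b_\ell^2,\qquad \tau_q^2=\mathbb V[\hat\theta_q].$$
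The leave-out estimator is $\hat\theta=\hat\theta_0$. We write $\hat{\mathsf b}_q$ and $\mathsf b_q$ for the first $q$ entries of $\hat b$ and $b$.

To state the Lindeberg conditions of KSS, let
$$B_q=\sum_{\ell>q}\lambda_\ell u_\ell u_\ell',\qquad D_q=\operatorname{diag}\big((B_q)_{ii}/M_{ii}\big),$$
and
$$\omega_q^2=\max_i\sum_{\ell\le q}w_{i\ell}^2,\qquad L_q^2=\max_i\big\{(B_q\mu)_i^2+(MD_q\mu)_i^2\big\}.$$
In their notation, $\omega_q^2=\max_i\mathsf w_{iq}'\mathsf w_{iq}$, $(B_q\mu)_i=\tilde x_{iq}'\beta$, and $(MD_q\mu)_i=\check x_{iq}'\beta$. Empty sums are zero and $\lambda_{r+1}=0$.

### 1.2 Relation to Existing Approaches

For forms of growing rank, KSS rely on two lemmas of Sølvsten (2020), which adapt Chatterjee's (2008) version of Stein's method. They establish normality of the linear part, of the quadratic part, and then of the pair. This requires convergence results for cubic sums, a case distinction according to the variance share of the linear part, and a comparison of traces of fourth powers that is stated without proof. None of these steps is needed below.

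Two other routes to such results are standard. The martingale route, used for example by Kelejian and Prucha (2001), calls on a martingale central limit theorem and must control the triangular part of the kernel. The invariance route (Rotar', 1973; Götze and Tikhomirov, 1999; Nourdin, Peccati, and Reinert, 2010) first replaces the errors by normal ones and then analyzes the resulting Gaussian form separately. Our argument reaches the normal law in one step and works with the whole kernel.

Its probabilistic ingredients are known. Deriving a differential equation for the characteristic function is Tikhomirov's (1980) form of the method of Stein (1972). The closest precedent for our decomposition is the coupling for quadratic forms in Chen and Röllin (2010), who trace it to Luk (1994). With normal errors, the variable $\Gamma$ in the proof of Lemma 2 is the one used by Nourdin and Peccati (2009). Our contribution is to combine these ideas into a complete short proof of the KSS theorems, and to correct the last of them.

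The eigenvalue condition for normality of a quadratic form appears in de Jong (1987). Tian, Liu, Shi, and Ding (2026, Lemma S14) treat the special case of linear-bilinear sums and point out that the operator norm need only be small relative to the total standard deviation. Lemma 2 shares this feature. Kolesár, Min, Wang, and Zhang (2026) extend the normal limit of KSS to clustered data, which we do not consider.

### 1.3 Finite Sample Bounds

The first two lemmas concern polynomials of degree two in the errors.

**Lemma 1.** *Let $T=a'\varepsilon+\varepsilon'H\varepsilon$ for a non-random vector $a$ and matrix $H$. Then $\mathbb V[T]\lesssim\|a\|^2+\|H\|_F^2$. If $H$ is symmetric with zero diagonal, then $\mathbb E[T]=0$ and*
$$\mathbb V[T]=a'\Omega a+2\operatorname{trace}(H\Omega H\Omega)\asymp\|a\|^2+\|H\|_F^2.$$

**Lemma 2.** *Let $T=a'\varepsilon+\varepsilon'H\varepsilon$, where $H$ is symmetric with zero diagonal. Put $\nu^2=\mathbb V[T]$ and $\delta=\max_j|a_j|+\|H\|$. Then*
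$$\big|\mathbb E[e^{\mathrm iT}]-e^{-\nu^2/2}\big|\lesssim(\nu+\nu^2)\,\delta.$$

Lemma 2 places no restriction on how the variance is divided between the two parts of $T$. It therefore applies directly to every linear combination of $\hat{\mathsf b}_q$ and $\hat\theta_q$.

**Lemma 3.** *Let $0\le q\le r$.*

1. *$\mathbb E[\hat\theta_q]=\theta_q$ and $\tau_q^2\asymp\sum_{\ell>q}\lambda_\ell^2(1+b_\ell^2)$.*

2. *For non-random $v\in\mathbb R^q$ and $s\in\mathbb R$, the variable $T=v'(\hat{\mathsf b}_q-\mathsf b_q)+s(\hat\theta_q-\theta_q)$ has variance $\nu^2\asymp\|v\|^2+s^2\tau_q^2$, and*
$$\big|\mathbb E[e^{\mathrm iT}]-e^{-\nu^2/2}\big|\lesssim(\nu+\nu^2)\Big(\|v\|\,\omega_q+|s|\,\big(L_q+|\lambda_{q+1}|\big)\Big).\tag{1}$$

3. *Each entry of $\hat{\mathbb V}[\hat{\mathsf b}_q]-\mathbb V[\hat{\mathsf b}_q]$ has mean square $\lesssim\omega_q^2$. Moreover,*
$$\hat\theta=\sum_{\ell\le q}\lambda_\ell\big(\hat b_\ell^2-\mathbb V[\hat b_\ell]\big)+\hat\theta_q+R_q\qquad\text{with}\qquad\mathbb E[R_q^2]\lesssim q^2\omega_q^2\tau_0^2.$$

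The next three sections correspond to the choices $q=r$, $q=0$, and $0<q<r$.

## 2 Quadratic Forms of Fixed Rank

When $q=r$, the term $\hat\theta_q$ vanishes and we recover Theorem 1 of KSS.

**Theorem 1.** *Suppose that $r$ is fixed and $\omega_r\to0$. Then*

1. $\mathbb V[\hat b]^{-1/2}(\hat b-b)\xrightarrow{d}\mathcal N(0,I_r)$,
2. $\mathbb V[\hat b]^{-1}\hat{\mathbb V}[\hat b]\xrightarrow{p}I_r$,
3. $\hat\theta=\sum_{\ell\le r}\lambda_\ell(\hat b_\ell^2-\mathbb V[\hat b_\ell])+o_p(\tau_0)$.

## 3 Quadratic Forms of Growing Rank

When $q=0$, inequality (1) concerns $\hat\theta$ alone and yields Theorem 2 of KSS.

**Theorem 2.** *Suppose that (i) $L_0/\tau_0\to0$ and (ii) $\lambda_1^2/\sum_{\ell\le r}\lambda_\ell^2\to0$. Then $(\hat\theta-\theta)/\tau_0\xrightarrow{d}\mathcal N(0,1)$.*

*Remark 1.* The proof uses (ii) only through $\lambda_1/\tau_0\to0$. By part 1 of Lemma 3, this weaker condition can also result from a strong signal $b$.

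## 4 Weakly Identified Quadratic Forms of Growing Rank

KSS describe weak identification by letting a fixed number of eigenvalues dominate.

**Assumption 2.** For a fixed $q\in\{1,\dots,r-1\}$, the ratio $\lambda_{q+1}^2/\sum_{\ell\le r}\lambda_\ell^2$ tends to zero, while $\lambda_q^2/\sum_{\ell\le r}\lambda_\ell^2$ is bounded away from zero.

Let $\Sigma_q$ be the variance matrix of $(\hat{\mathsf b}_q',\hat\theta_q)'$. Let $(b_1^\circ,\dots,b_q^\circ,\theta_q^\circ)'$ be exactly normal with mean $(\mathsf b_q',\theta_q)'$ and variance $\Sigma_q$, and define
$$\theta^\circ=\sum_{\ell\le q}\lambda_\ell\big((b_\ell^\circ)^2-\mathbb V[\hat b_\ell]\big)+\theta_q^\circ.$$
This is the combination of normal and non-central $\chi^2$ variables by which KSS approximate $\hat\theta$.

**Theorem 3.** *Suppose that Assumption 2 holds, $\omega_q\to0$, and $L_q/\tau_q\to0$.*

1. *The convergence*
$$\Sigma_q^{-1/2}\begin{pmatrix}\hat{\mathsf b}_q-\mathsf b_q\\ \hat\theta_q-\theta_q\end{pmatrix}\xrightarrow{d}\mathcal N(0,I_{q+1})\tag{2}$$
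*holds if*
$$\lambda_{q+1}/\tau_q\to0.\tag{3}$$
*When the errors are normal, (2) holds only if (3) does.*

2. $\hat\theta=\sum_{\ell\le q}\lambda_\ell(\hat b_\ell^2-\mathbb V[\hat b_\ell])+\hat\theta_q+o_p(\tau_0)$.

3. *For every bounded continuous $f$,*
$$\mathbb E\big[f\big((\hat\theta-\theta)/\tau_0\big)\big]-\mathbb E\big[f\big((\theta^\circ-\theta)/\tau_0\big)\big]\to0.$$

The opening hypotheses are exactly those of Theorem 3 in KSS, and parts 2 and 3 do not require (3). KSS assert (2) without (3), which the next section shows to be impossible. Part 3 shows that their approximation to the distribution of $\hat\theta$ is nevertheless valid under their hypotheses. The reason is that $\hat\theta_q$ can be far from normal only when it is negligible relative to $\tau_0$.

## 5 Verifying the Eigenvalue Condition

By part 1 of Lemma 3, condition (3) holds whenever
$$\frac{\lambda_{q+1}^2}{\sum_{\ell>q}\lambda_\ell^2}\to0.$$
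This ratio can be computed from the design. It differs from the one in Assumption 2 only in omitting the leading eigenvalues from the denominator. The following example shows that the difference matters.

**Example 1** (Analysis of variance). Let $x_i$ consist of indicators for $N=\lfloor n/3\rfloor$ groups. Groups $2,\dots,N$ have size $T_g=2$, and group 1 contains the remaining $T_1\ge N$ observations. Take $\beta=0$, standard normal errors, and $A=\operatorname{diag}(T_g\lambda_g)$ with
$$\lambda_1=1,\qquad\lambda_2=N^{-1},\qquad\lambda_3=\dots=\lambda_N=N^{-2}.$$
Then $\tilde A=\operatorname{diag}(\lambda_g)$ and $P_{ii}\le1/2$. Assumption 2 holds with $q=1$, while $\omega_1^2=1/T_1\to0$ and $L_1=0$. Every hypothesis of KSS's Theorem 3 is thus satisfied.

For a group of size two,
$$\hat b_g^2-\hat{\mathbb V}[\hat b_g]=\tfrac12(y_{g1}+y_{g2})^2-\tfrac12(y_{g1}-y_{g2})^2=2y_{g1}y_{g2}.$$
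Hence $\hat\theta_1=2\sum_{g\ge2}\lambda_gy_{g1}y_{g2}$ and $\tau_1^2=4N^{-2}+4(N-2)N^{-4}$, so that
$$\hat\theta_1/\tau_1=y_{21}y_{22}+o_p(1).$$
A product of two independent standard normals has variance 1 and fourth moment 9. It is not normal, so (2) fails.

*Remark 2.* The last display in KSS's proof of their Theorem 3 bounds the variance of the quadratic part of $\hat\theta_q$ from below by a multiple of $\sum_{\ell\le r}\lambda_\ell^2$. In general, only $\sum_{\ell>q}\lambda_\ell^2$ is available. Whenever their bound does hold, Assumption 2 implies (3), so Theorem 3 covers every case to which their argument applies. Their proof of coverage for the weak identification robust confidence interval uses (2), and should be read with (3) imposed.

## 6 Conclusion

The limit theory for leave-out estimators of quadratic forms reduces to inequality (1) and a variance bound for the bias correction. Fixed rank, growing rank, and weak identification differ only in the choice of $q$. Under weak identification, approximating the law of $\hat\theta$ requires no more than KSS assumed. For joint normality of its components, the remaining eigenvalues should instead be compared with the standard deviation of $\hat\theta_q$.

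## Appendix: Proofs

### A.1 Finite Sample Bounds

**Proof of Lemma 1.** Write
$$T=\Big(\sum_ia_i\varepsilon_i+\sum_{i<j}(H_{ij}+H_{ji})\varepsilon_i\varepsilon_j\Big)+\sum_iH_{ii}\varepsilon_i^2.$$
The variables $\varepsilon_i$ and $\varepsilon_i\varepsilon_j$ $(i<j)$ have mean zero, are mutually uncorrelated, and have variances $\sigma_i^2\asymp1$ and $\sigma_i^2\sigma_j^2\asymp1$. This gives the second claim. It also gives the first, because the last sum has variance at most $\sum_iH_{ii}^2\mathbb E[\varepsilon_i^4]$. ∎

**Proof of Lemma 2.** We show that $\phi(t)=\mathbb E[e^{\mathrm itT}]$ nearly solves $\phi'(t)=-t\nu^2\phi(t)$ on $[0,1]$. Define
$$g=a+H\varepsilon,\qquad h=a+2H\varepsilon,\qquad\Gamma=g'\Omega h.$$
Then $T=\sum_j\varepsilon_jg_j$. Since $H$ is symmetric with zero diagonal, none of $g_j$, $h_j$, and $T-\varepsilon_jh_j$ involves $\varepsilon_j$.

***Integrating Out One Error.*** For real $z$, Taylor's theorem gives
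$$\big|\mathbb E[(\varepsilon_j-\mathrm iz\sigma_j^2)e^{\mathrm iz\varepsilon_j}]\big|=\big|\mathbb E[\varepsilon_j(e^{\mathrm iz\varepsilon_j}-1-\mathrm iz\varepsilon_j)]-\mathrm iz\sigma_j^2\,\mathbb E[e^{\mathrm iz\varepsilon_j}-1]\big|\lesssim z^2.$$
Now $T-\mathrm it\Gamma=\sum_jg_j(\varepsilon_j-\mathrm ith_j\sigma_j^2)$. In the $j$-th term, condition on all errors except $\varepsilon_j$ and take $z=th_j$. For $0\le t\le1$ this yields
$$\big|\mathbb E[(T-\mathrm it\Gamma)e^{\mathrm itT}]\big|\lesssim\sum_j\mathbb E\big[|g_j|h_j^2\big].\tag{4}$$

***Two Applications of Lemma 1.*** Let $H_j$ be the $j$-th column of $H$ and put $m_j^2=a_j^2+\|H_j\|^2$. Then $m_j\le\delta$, $\sum_jm_j^2\asymp\nu^2$, and $\mathbb E[g_j^2]+\mathbb E[h_j^2]\lesssim m_j^2$. Lemma 1 applied to
$$h_j^2=a_j^2+4a_jH_j'\varepsilon+4\varepsilon'H_jH_j'\varepsilon$$
gives $\mathbb V[h_j^2]\lesssim m_j^4$, and hence $\mathbb E[h_j^4]\lesssim m_j^4$. By the Cauchy–Schwarz inequality, the right side of (4) is $\lesssim\sum_jm_j^3\lesssim\delta\nu^2$.

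Lemma 1 also applies to
$$\Gamma=a'\Omega a+3a'\Omega H\varepsilon+2\varepsilon'H\Omega H\varepsilon,$$
whose mean is $a'\Omega a+2\operatorname{trace}(H\Omega H\Omega)=\nu^2$. It gives
$$\mathbb V[\Gamma]\lesssim\|H\Omega a\|^2+\|H\Omega H\|_F^2\lesssim\|H\|^2\big(\|a\|^2+\|H\|_F^2\big)\lesssim\delta^2\nu^2.$$

***Integration.*** These two bounds show that
$$\phi'(t)+t\nu^2\phi(t)=\mathrm i\,\mathbb E[(T-\mathrm it\Gamma)e^{\mathrm itT}]+t\,\mathbb E[(\nu^2-\Gamma)e^{\mathrm itT}]$$
has modulus $\lesssim\delta\nu^2+\delta\nu$ on $[0,1]$. The lemma follows from
$$\phi(1)-e^{-\nu^2/2}=\int_0^1e^{(t^2-1)\nu^2/2}\big(\phi'(t)+t\nu^2\phi(t)\big)\,dt.\qquad∎$$

**Proof of Lemma 3.** We first express $\hat\theta_q$ in the form treated by Lemmas 1 and 2.

***The Kernel.*** By definition, $\hat\theta_q=y'B_qy-y'D_qMy=y'C_qy$, where
$$C_q=B_q-\tfrac12(D_qM+MD_q).$$
This matrix is symmetric, and its diagonal is zero by the choice of $D_q$. Since $MP=0$,
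$$PC_qP=B_q.\tag{5}$$
Neither the operator norm nor the Frobenius norm increases when a matrix is multiplied by an orthogonal projection or replaced by its diagonal. Therefore (5) and $M_{ii}\ge1-c$ give, in either norm,
$$\|B_q\|\le\|C_q\|\le\|B_q\|+\|D_q\|\lesssim\|B_q\|.\tag{6}$$
Since $P\mu=\mu$, (5) also gives $\mu'C_q\mu=\mu'B_q\mu=\theta_q$. Thus
$$\hat\theta_q-\theta_q=\alpha_q'\varepsilon+\varepsilon'C_q\varepsilon,\qquad\alpha_q=2C_q\mu=2B_q\mu-MD_q\mu.\tag{7}$$

***Part 1.*** Lemma 1, (6), and (7) give $\mathbb E[\hat\theta_q]=\theta_q$ and $\tau_q^2\asymp\|\alpha_q\|^2+\|B_q\|_F^2$. The two terms of $\alpha_q$ are orthogonal, and $\|MD_q\mu\|\lesssim\|D_q\|_F\lesssim\|B_q\|_F$ because the entries of $\mu$ are bounded. Hence
$$\tau_q^2\asymp\|B_q\mu\|^2+\|B_q\|_F^2=\sum_{\ell>q}\lambda_\ell^2(b_\ell^2+1).$$

***Part 2.*** By (7), $T=a'\varepsilon+\varepsilon'H\varepsilon$ with
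$$a=\sum_{\ell\le q}v_\ell u_\ell+s\alpha_q,\qquad H=sC_q.$$
For $\ell\le q$, (5) gives $u_\ell'\alpha_q=2u_\ell'B_q\mu=0$. Lemma 1 therefore yields
$$\nu^2\asymp\|v\|^2+s^2\big(\|\alpha_q\|^2+\|C_q\|_F^2\big)\asymp\|v\|^2+s^2\tau_q^2.$$
Moreover, $\max_j|a_j|\le\|v\|\omega_q+3|s|L_q$, and $\|H\|\lesssim|s||\lambda_{q+1}|$ by (6). Inequality (1) now follows from Lemma 2.

***Part 3.*** Fix $\ell,m\le q$ and let $D=\operatorname{diag}(w_{i\ell}w_{im}/M_{ii})$. The $(\ell,m)$ entry of $\hat{\mathbb V}[\hat b]$ is
$$y'DMy=(MD\mu)'\varepsilon+\varepsilon'DM\varepsilon.$$
Its mean is $\sum_iw_{i\ell}w_{im}\sigma_i^2$, the corresponding entry of $\mathbb V[\hat b]$. By Lemma 1, its variance is
$$\lesssim\|D\|_F^2\lesssim\sum_iw_{i\ell}^2w_{im}^2\le\omega_q^2.$$
Finally, $R_q=\sum_{\ell\le q}\lambda_\ell(\mathbb V[\hat b_\ell]-\hat{\mathbb V}[\hat b_\ell])$, and $|\lambda_\ell|\lesssim\tau_0$ by part 1. The triangle inequality in mean square gives the bound on $R_q$. ∎

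### A.2 Quadratic Forms of Fixed Rank

**Proof of Theorem 1.** Use Lemma 3 with $q=r$ and $s=0$. The eigenvalues of $\mathbb V[\hat b]=W'\Omega W$ are $\asymp1$. For fixed $z\in\mathbb R^r$, take $v=\mathbb V[\hat b]^{-1/2}z$. Then $\nu=\|z\|$ and the right side of (1) is $O(\omega_r)$, so Lévy's theorem gives the first claim. The other two follow from part 3 of Lemma 3. ∎

### A.3 Quadratic Forms of Growing Rank

**Proof of Theorem 2.** Part 1 of Lemma 3 and (ii) give $\lambda_1/\tau_0\to0$. For fixed $t\in\mathbb R$, use (1) with $q=0$ and $s=t/\tau_0$. Then $\nu=|t|$ and the right side is $O((L_0+|\lambda_1|)/\tau_0)=o(1)$. Lévy's theorem completes the proof. ∎

### A.4 Weakly Identified Quadratic Forms of Growing Rank

**Proof of Theorem 3.** The first step proves the two conclusions stated by KSS. The remaining steps prove part 3 and the necessity of (3).

***Joint Normality and Expansion.*** By parts 1 and 2 of Lemma 3, $\tau_q>0$ and $\Sigma_q$ is nonsingular. For fixed $z\in\mathbb R^{q+1}$, take $(v',s)'=\Sigma_q^{-1/2}z$. Then $\nu=\|z\|$, so $\|v\|\lesssim\|z\|$ and $|s|\lesssim\|z\|/\tau_q$. The right side of (1) is therefore
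$$O\big(\omega_q+(L_q+|\lambda_{q+1}|)/\tau_q\big).$$
Under (3) this tends to zero, and Lévy's theorem gives (2). Part 2 of the theorem follows from part 3 of Lemma 3, whether or not (3) holds.

***Distribution of the Estimator.*** Let
$$Y=\big((\hat{\mathsf b}_q-\mathsf b_q)',\ (\hat\theta_q-\theta_q)/\tau_0\big)',$$
and form $Y^\circ\sim\mathcal N(0,\mathbb V[Y])$ in the same way from $(b_1^\circ,\dots,b_q^\circ,\theta_q^\circ)'$. For $x\in\mathbb R^{q+1}$, define
$$p_n(x)=x_{q+1}+\tau_0^{-1}\sum_{\ell\le q}\lambda_\ell\big(x_\ell^2+2b_\ell x_\ell-\mathbb V[\hat b_\ell]\big).$$
Then $(\theta^\circ-\theta)/\tau_0=p_n(Y^\circ)$, and the expansion just proved reads $(\hat\theta-\theta)/\tau_0=p_n(Y)+o_p(1)$.

Part 1 of Lemma 3 gives $\tau_q\lesssim\tau_0$ and $|\lambda_\ell|(1+|b_\ell|)\lesssim\tau_0$. Hence $\mathbb V[Y]$ and the coefficients of $p_n$ are bounded, and $L_q/\tau_0\to0$. Together with Assumption 2, it also gives $\lambda_{q+1}/\tau_0\to0$. Applying (1) with fixed $v$ and $s=t/\tau_0$ for fixed $t$ shows that the characteristic functions of $Y$ and $Y^\circ$ differ by $o(1)$ at every point.

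Every subsequence has a further subsequence along which $\mathbb V[Y]\to V_\infty$ and the coefficients of $p_n$ converge to those of a polynomial $p$. Along it, both $Y$ and $Y^\circ$ converge in distribution to $Y_\infty\sim\mathcal N(0,V_\infty)$. Both $(\hat\theta-\theta)/\tau_0$ and $(\theta^\circ-\theta)/\tau_0$ then converge in distribution to $p(Y_\infty)$. This proves part 3.

***Necessity Under Normal Errors.*** Suppose that the errors are normal and (2) holds. The variable $T=(\hat\theta_q-\theta_q)/\tau_q$ is the inner product of the left side of (2) with a non-random unit vector. By compactness of the unit sphere, $T\xrightarrow{d}\mathcal N(0,1)$.

Let $\gamma_1,\dots,\gamma_n$ be the eigenvalues of $\tau_q^{-1}\Omega^{1/2}C_q\Omega^{1/2}$. Rotating $\Omega^{-1/2}\varepsilon$ in (7) gives
$$T=\sum_j(\eta_jZ_j+\gamma_jZ_j^2),\qquad\sum_j(\eta_j^2+2\gamma_j^2)=1,$$
for constants $\eta_j$ and independent standard normal $Z_j$. The Gaussian integral
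$$\big|\mathbb E[e^{\mathrm i(\eta Z+\gamma Z^2)}]\big|=(1+4\gamma^2)^{-1/4}\exp\Big(-\frac{\eta^2}{2(1+4\gamma^2)}\Big)$$
then implies
$$\log\big|\mathbb E[e^{\mathrm iT}]\big|+\tfrac12\ \ge\ \tfrac14\sum_j\big(4\gamma_j^2-\log(1+4\gamma_j^2)\big).$$
The left side tends to zero. The function $x-\log(1+x)$ vanishes at zero and is strictly increasing for $x\ge0$, so $\max_j|\gamma_j|\to0$. By (6),
$$|\lambda_{q+1}|\le\|C_q\|\lesssim\tau_q\max_j|\gamma_j|,$$
which gives (3). ∎
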